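\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm, fullpage, hyperref}

\title{\bf A Short Proof of Convergence of the Randomized Exchange Algorithm for Optimal Approximate Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\e{\mathbf e}
\def\f{\mathbf f}
\def\w{\mathbf w}
\def\A{\mathbf A}
\def\B{\mathbf B}
\def\I{\mathbf I}
\def\M{\mathbf M}
\def\R{\mathbb R}
\def\X{\mathfrak X}
\def\tr{\mathrm{tr}}
\def\eff{\mathrm{eff}}
\def\supp{\mathrm{supp}}
\def\argmax{\mathrm{argmax}}
\def\argmin{\mathrm{argmin}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Harman, Filov\'a and Richt\'arik that every run of their randomized exchange algorithm (REX) converges to the D-optimal value. The proof follows the smallest positive weight of the current design. In a run with a suboptimal limit, this weight would tend to zero and would also be eventually non-decreasing, which is impossible. The argument needs no compactness estimate, no strict ascent lemma and no counting of designs. With a continuity estimate added, it also proves the convergence of REX for a class of differentiable concave criteria that includes A- and I-optimality.
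\end{abstract}

\textbf{Keywords:} approximate design, D-optimality, A-optimality, vertex exchange, pairwise Frank-Wolfe method, convergence

\section{Introduction}

This paper concerns the convergence of the randomized exchange algorithm REX, which Harman, Filov\'a and Richt\'arik \cite{HFR} introduced for computing optimal approximate designs of experiments. For the statistical background, see, e.g., \cite{Fedorov} and \cite{Puk}.
\bigskip

Let $\X=\{1,\ldots,n\}$ be a set of design points whose regressors $\f(1),\ldots,\f(n)$ span $\R^m$. A design is a vector $\w$ in the probability simplex $\Xi\subset\R^n$. Its support and its information matrix are
\begin{equation*}
\supp(\w):=\{x\in\X: w_x>0\}, \qquad \M(\w):=\sum_{x\in\X}w_x\f(x)\f'(x),
\end{equation*}
where the prime denotes transposition. We call $\w$ regular if $\M(\w)$ is non-singular, and we write $\e_x$ for the $x$-th unit vector of $\R^n$.
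\bigskip

A criterion $\Phi$ is a continuous function on the cone $\mathcal S^m_+$ of symmetric non-negative definite $m\times m$ matrices. We denote by $\Phi^*$ the maximum of $\Phi(\M(\w))$ over $\Xi$, and by $\w^*$ a design that attains it. Our main interest is in $D$-optimality, $\Phi_D(\M)=(\det\M)^{1/m}$, for which the efficiency of a design is $\eff_D(\w):=\Phi_D(\M(\w))/\Phi^*$. The criterion of $A$-optimality is $\Phi_A(\M)=1/\tr(\M^{-1})$, extended by $0$ to singular matrices.
\bigskip

Given a regular design $\w$, REX ranks the design points by numbers $g_x(\w)$. For $D$- and $A$-optimality these are, respectively,
\begin{equation*}
d_x(\w):=\f'(x)\M^{-1}(\w)\f(x), \qquad a_x(\w):=\f'(x)\M^{-2}(\w)\f(x).
\end{equation*}
The convergence theorem of \cite{HFR} states that, for $D$-optimality and any regular initial design, the criterion values produced by REX tend to $\Phi^*$. The convergence is sure: it holds for every outcome of the random choices.

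\subsection{Methods for proving convergence of exchange algorithms}

REX extends the vertex exchange method (VEM), which was proposed and proved convergent by B\"ohning \cite{Bohning}. VEM repeatedly moves weight from the lowest-ranked support point to the highest-ranked design point. The difficulty in the analysis is that the first point may have very little weight to give. An exchange can therefore gain almost nothing even far from the optimum.
\bigskip

The proof in \cite{HFR}, whose authors credit its strategy to B\"ohning, has two lemmas and two cases.\footnote{Our comparisons refer to Appendix A.1 of the arXiv version of January 2018. We know of no different proof of the theorem.} One lemma shows that the leading exchange of an iteration strictly improves a suboptimal design. The other evaluates the gain of a leading exchange that empties neither of its points, and bounds it from below by compactness. If there are infinitely many such exchanges, a suboptimal limit would make the efficiency unbounded. If there are finitely many, the size of the support stabilizes, the weights are thereafter only permuted, and some design recurs, contrary to the first lemma.
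\bigskip

The same difficulty arises for quadratic objectives, in the nearest point algorithm of Mitchell, Dem'yanov and Malozemov \cite{MDM} and in the training of support vector machines (\cite{KG}, \cite{Lin}). In convex optimization, VEM is known as the pairwise Frank-Wolfe method. Lacoste-Julien and Jaggi \cite{LJ} obtain rates for it by counting the possible rearrangements of the weights, which is a quantitative form of the recurrence argument above. Garber and Meshi \cite{GM} avoid small weights by changing the method, using dyadic step-lengths that divide all current coordinates.
\bigskip

Yu \cite{Yu} has a short convergence proof for the cocktail algorithm. It rests on a vertex direction step, which REX lacks, and Yu remarks that it does not appear to carry over easily to a VEM step. The multi-response variant of REX in \cite{SRH} omits the leading exchange, and its authors report numerical evidence of convergence. Recently, Harman \cite{Harman} analyzed another batch exchange algorithm, BEX, for compound determinant criteria with prior information. These include $D$-, $A$- and $I$-optimality. That work proves almost sure convergence under uniformly random orderings, together with a geometric bound on the expected gap. The theorem considered here covers every ordering in REX.

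\subsection{Summary of contributions}

In Section \ref{S:rex}, we recall REX, explain the role of the smallest positive weight, and compare our argument with the earlier one.
\bigskip

The formal statements and complete proofs are in the Appendix. Subsection \ref{A:D} contains the main contribution, a new proof of the convergence theorem of \cite{HFR} at full strength (Theorem \ref{thm:D}). Its only outside ingredients are the identity $\det(\I+\A\B)=\det(\I+\B\A)$ and the Cauchy-Schwarz and AM-GM inequalities. Subsection \ref{A:gen} applies the same argument to other differentiable concave criteria (Theorem \ref{thm:gen}), for which the convergence of REX was left open in \cite{HFR}.

\section{Randomized exchange algorithm}\label{S:rex}

We first fix the description of the algorithm and then isolate the feature of it that drives the proof.

\subsection{REX}

An \emph{optimal exchange} between $u,v\in\X$ replaces a design $\w$ by $\w+\alpha^*(\e_v-\e_u)$, where
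\begin{equation}\label{eq:exchange}
\alpha^*\in\argmax\{\Phi(\M[\w+\alpha(\e_v-\e_u)]):\alpha\in[-w_v,w_u]\}.
\end{equation}
The exchange is \emph{nullifying} if $\alpha^*$ is an endpoint of $[-w_v,w_u]$. Starting from a regular design, REX repeats the following iteration.\footnote{Since we study the limit, the stopping rule is switched off. Our proofs do not depend on how the finite list in step 2 is formed. The empty list gives VEM.}

\begin{enumerate}
\item {\bf LBE step.} Choose a \emph{B\"ohning pair} for the current design $\w$, that is,
\begin{equation*}
u\in\argmin\{g_x(\w):x\in\supp(\w)\}, \qquad v\in\argmax\{g_x(\w):x\in\X\}.
\end{equation*}
Make an optimal exchange between $u$ and $v$. This is the leading B\"ohning exchange (LBE).

\item {\bf Subspace selection.} Randomly order the support points, and also the $\min(\gamma m,n)$ highest-ranked design points, where $\gamma$ is a tuning parameter. Following these orders, list all pairs formed by a point of the first set and a point of the second.

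\item {\bf Subspace step.} For each listed pair in turn, compute an optimal exchange at the current design. Carry it out if it is nullifying or if the LBE was not nullifying. Otherwise, skip it.
\end{enumerate}

The step $\alpha=0$ is always feasible in \eqref{eq:exchange}, so no exchange lowers the criterion value. All criteria in this paper are non-negative and vanish exactly on singular matrices. Hence all designs in a run are regular.

\subsection{The smallest positive weight}

For a design $\w$, let
\begin{equation*}
\mu(\w):=\min\{w_x:x\in\supp(\w)\}>0.
\end{equation*}
A nullifying exchange can move a weight or merge two weights, but it never splits one. Thus an iteration that opens with a nullifying LBE cannot lower $\mu$.
\bigskip

Now imagine a run with a suboptimal limit, and fix a small $\alpha>0$. A trial step of length $\alpha$ along the B\"ohning pair, taken without regard to feasibility, would gain at least a fixed amount in every iteration. The actual gains tend to zero, so the trial step eventually beats the LBE. From then on the trial step must be infeasible, which gives $\mu<\alpha$. Also, the LBE must have been stopped by an endpoint of its interval, so $\mu$ no longer decreases. As $\alpha$ is arbitrarily small, these conclusions are incompatible. Subsection \ref{A:D} supplies the one inequality needed to make this precise.

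\subsection{Connection to existing proofs}

The determinant formula \eqref{eq:h} and the bounds \eqref{eq:bounds} below are classical (see \cite{Fedorov}, \cite{Bohning}, \cite{Puk}), although we derive them again. Comparing an exact line search with a trial step is a standard device for Frank-Wolfe methods. The fact that a run with a suboptimal limit eventually makes only nullifying exchanges is already part of the proof in \cite{HFR}. What we add is the use of $\mu$, together with one comparison that yields both halves of the contradiction. This simplifies the proof in four ways.

\begin{enumerate}
\item {\bf No counting.} We do not distinguish exchanges that shrink the support from those that preserve its size, and we do not show that a design recurs. The monotonicity of $\mu$ replaces both steps.

\item {\bf No strict ascent.} Since there is no recurrence to exclude, the first lemma of \cite{HFR} is unnecessary, as is the appeal to the equivalence theorem.

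\item {\bf No compactness estimate.} The second lemma of \cite{HFR} needs a uniform bound on the curvature of the determinant along exchanges. Our lower bound is an explicit product of two linear factors.

\item {\bf No cases.} The optimal step-length is never substituted into the determinant. Linearly dependent regressors need no separate treatment in the convergence argument, and runs need not be divided into two kinds.
\end{enumerate}

\section{Conclusions}

The sure convergence of REX follows from the comparison of its leading exchange with a fixed trial step and from the fact that nullifying exchanges do not split weights. The argument uses little about the determinant, and so it also covers $A$-optimality, $I$-optimality and other differentiable criteria.
\bigskip

Like the original proof, ours gives no rate of convergence. It also relies on the leading exchange and on the skipping rule in step 3, so it makes no claim about variants that omit them.

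\appendix

\section{Trial Steps and Convergence}

\subsection{D-optimality: A Short Proof of Convergence of REX}\label{A:D}

Let $\w$ be regular and $u,v\in\X$. Write $\M=\M(\w)$, $\f_x=\f(x)$, $d_x=d_x(\w)$ and $d_{uv}=\f_u'\M^{-1}\f_v$. Apply $\det(\I_m+\A\B)=\det(\I_2+\B\A)$ with $\A=\M^{-1}(\f_v,\f_u)$ and $\B=\alpha(\f_v,-\f_u)'$. For every real $\alpha$, this gives
\begin{equation}\label{eq:h}
h(\alpha):=\frac{\det(\M+\alpha\f_v\f_v'-\alpha\f_u\f_u')}{\det\M}=(1+\alpha d_v)(1-\alpha d_u)+\alpha^2d_{uv}^2.
\end{equation}
The function $h$ is concave on all of $\R$, because $d_{uv}^2\le d_ud_v$ by the Cauchy-Schwarz inequality. The $D$-optimal step-lengths in \eqref{eq:exchange} are the maximizers of $h$ on $[-w_v,w_u]$, and we allow any of them.\footnote{This includes the rule used in \cite{HFR}. For linearly independent $\f_u,\f_v$, that rule takes the point of $[-w_v,w_u]$ nearest to the vertex $(d_v-d_u)/[2(d_ud_v-d_{uv}^2)]$ of the parabola $h$. Otherwise $h$ is affine, and the rule takes $w_u$, $0$ or $-w_v$ according to whether the slope $d_v-d_u$ is positive, zero or negative.}

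\begin{lemma}\label{lem:trial}
Let $(u,v)$ be a B\"ohning pair for a regular design $\w$ with $\eff_D(\w)\le\rho<1$. Then
\begin{equation*}
h(\alpha)\ge q(\alpha):=(1+\alpha m/\rho)(1-\alpha m)>1 \qquad \text{for } 0<\alpha<(1-\rho)/m.
\end{equation*}
\end{lemma}
\begin{proof}
Put $\M^*=\M(\w^*)$. The choice of $u$ and $v$, and the AM-GM inequality for the positive eigenvalues of $\M^{-1}\M^*$, give
\begin{equation}\label{eq:bounds}
\begin{aligned}
d_u&\le\sum_x w_xd_x=\tr(\M^{-1}\M)=m,\\
d_v&\ge\sum_x w^*_xd_x=\tr(\M^{-1}\M^*)\ge m\,[\det(\M^{-1}\M^*)]^{1/m}\ge m/\rho.
\end{aligned}
\end{equation}
Drop the last term of \eqref{eq:h} and insert these bounds, noting that $1-\alpha m>0$. Finally, $q(\alpha)-1=\alpha m(1-\rho-\alpha m)/\rho>0$.
\end{proof}

\begin{theorem}\label{thm:D}
For $D$-optimality, the criterion values of the designs produced by REX converge to $\Phi^*$, for every regular initial design, every outcome of the random choices and every resolution of ties.
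\end{theorem}
\begin{proof}
Fix a run, let $\w^t$ be the design at the start of iteration $t$, and let $\mu_t=\mu(\w^t)$ be its smallest positive weight. The efficiencies of all designs in the run are positive and non-decreasing, with a limit $\rho\in(0,1]$. In particular, $\det\M(\w^{t+1})/\det\M(\w^t)\to1$.

Suppose that $\rho<1$, and fix any $\alpha\in(0,(1-\rho)/m)$. Let $(u,v)$, $\alpha^*_t$ and $h_t$ be the pair, the step-length and the function \eqref{eq:h} of the LBE in iteration $t$. By the monotonicity of REX and Lemma \ref{lem:trial}, for all large $t$,
\begin{equation}\label{eq:key}
h_t(\alpha^*_t)\le\frac{\det\M(\w^{t+1})}{\det\M(\w^t)}<q(\alpha)\le h_t(\alpha).
\end{equation}
Since $\alpha_t^*$ maximizes $h_t$ on $[-w^t_v,w^t_u]$, this has two consequences for all large $t$.
\begin{enumerate}
\item[(a)] The positive number $\alpha$ lies outside that interval. Thus $\mu_t\le w^t_u<\alpha$.
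\item[(b)] The step $\alpha^*_t$ is an endpoint, because an interior maximizer of a concave function is a global one. So the LBE is nullifying, and by step 3 so is every exchange carried out in iteration $t$. Each of these either changes nothing or replaces two weights by their sum and zero. Thus $\mu_{t+1}\ge\mu_t$.
\end{enumerate}
As $\alpha$ can be arbitrarily small, (a) shows that $\mu_t\to0$. By (b), the positive sequence $(\mu_t)$ is eventually non-decreasing. This contradiction proves that $\rho=1$.
\end{proof}

\subsection{A-optimality and Other Differentiable Criteria: Convergence of REX}\label{A:gen}

Let $\mathcal S^m_{++}$ be the set of positive definite matrices in $\mathcal S^m_+$. For a criterion that is differentiable on $\mathcal S^m_{++}$, we run REX with
\begin{equation}\label{eq:g}
g_x(\w):=\f'(x)\nabla\Phi(\M(\w))\f(x).
\end{equation}
The gradients of $\Phi_D$ and $\Phi_A$ are positive multiples of $\M^{-1}$ and $\M^{-2}$. For these criteria, \eqref{eq:g} therefore ranks the points exactly as $d_x$ and $a_x$ do, and the algorithm is unchanged.

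\begin{theorem}\label{thm:gen}
Let $\Phi:\mathcal S^m_+\to[0,\infty)$ be continuous, concave, zero exactly on the singular matrices, and continuously differentiable on $\mathcal S^m_{++}$. Then, in every run of REX from a regular design, the criterion values converge to $\Phi^*$.
\end{theorem}
\begin{proof}
Define $\w^t$, $\mu_t$, $(u,v)$ and $\alpha^*_t$ as before, for $t=0,1,\ldots$, and put $\M_t=\M(\w^t)$ and $\Delta_t=\f_v\f_v'-\f_u\f_u'$. The function $\phi_t(\alpha):=\Phi(\M_t+\alpha\Delta_t)$ is concave on the interval $\{\alpha:\M_t+\alpha\Delta_t\in\mathcal S^m_+\}$, which contains $[-w^t_v,w^t_u]$.

If the claim fails, then by monotonicity there is $\delta>0$ with $\Phi^*-\Phi(\M_t)\ge2\delta$ for all $t$. The choice of $(u,v)$ and the concavity of $\Phi$ give
\begin{equation*}
\frac{\mathrm d\phi_t}{\mathrm d\alpha}(0)=g_v(\w^t)-g_u(\w^t)\ge\sum_x(w^*_x-w^t_x)g_x(\w^t)\ge\Phi^*-\Phi(\M_t)\ge2\delta.
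\end{equation*}
All $\M_t$ belong to the compact set $\{\M(\w):\w\in\Xi,\ \Phi(\M(\w))\ge\Phi(\M_0)\}\subset\mathcal S^m_{++}$. This set has a compact neighborhood in $\mathcal S^m_{++}$, on which $\nabla\Phi$ is uniformly continuous, and $\Delta_t$ takes only finitely many values. Hence there is $\alpha_0>0$, independent of $t$, such that $\phi_t$ is defined and has derivative at least $\delta$ on $[0,\alpha_0]$.

Fix any $\alpha\in(0,\alpha_0]$. Since $\Phi(\M_{t+1})-\Phi(\M_t)\to0$, for all large $t$ we have
\begin{equation*}
\phi_t(\alpha^*_t)\le\Phi(\M_{t+1})<\Phi(\M_t)+\delta\alpha\le\phi_t(\alpha).
\end{equation*}
This takes the place of \eqref{eq:key}. Steps (a) and (b) of the preceding proof, with $\phi_t$ in place of $h_t$, show that the positive sequence $(\mu_t)$ tends to zero and is eventually non-decreasing, a contradiction.
\end{proof}

The assumptions hold for $\Phi_A$, for the $I$-criterion $1/\tr(\mathbf L\M^{-1})$ with $\mathbf L$ positive definite, and for Kiefer's criteria $(\tr(\M^{-p})/m)^{-1/p}$ with $0<p<\infty$, each extended by $0$ to singular matrices (see \cite{Puk}, Chapter 6).
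\bigskip

Differentiability cannot simply be dropped. Let $\Phi$ be the smallest eigenvalue, $m=n=3$, $\f(x)=\e_x$ and $\w=(1/2,1/4,1/4)'$. Every exchange leaves some weight at most $1/4$, so the zero step is optimal for every pair. However the points are ranked, a run may thus stay at the value $1/4$, whereas $\Phi^*=1/3$.

\end{document}
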